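# The Optimal Rate of Randomized Solver-Based Algorithms for High-Dimensional Sign Constrained Least Squares

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Ridge regression is solved by one linear system. This paper determines how many systems are needed under sign constraints, when the dimension is large and the Hessian is accessible only through a solver. The algorithm may be randomized, and each call may minimize exactly the unconstrained objective plus any convex quadratic. For condition number $\kappa\ge2$ and unrestricted dimension, the optimal contraction factor per call is shown to be $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, which Peaceman–Rachford splitting attains. Up to any fixed relative loss in the exponent, the lower bound already holds in dimension polynomial in $\kappa$ and the number of calls. If exponentially small errors are allowed in the answers, it also holds for rounds of many parallel calls.

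**key words:** *sign constraints, non-negative least squares, oracle complexity, randomized algorithms, operator splitting.*

## 1. Introduction

A linear predictor is commonly trained by minimizing $\frac\lambda2\|w\|^2+\frac1n\sum_i\phi_i(\langle w,x_i\rangle)$ over $w\in\mathbb R^d$. Takada et al. [15] studied this problem under *sign constraints*, which encode the known directions of the effects of the features. Suppose that $\phi_i$ is the square loss and that every weight is constrained. After negating some features and dividing by $\lambda$, the problem reads

$$\min\ P(w):=\tfrac12\langle w,Mw\rangle-\langle b,w\rangle\quad\text{wrt } w\ge0,\qquad\text{where } I\preceq M\preceq\kappa I. \tag{1}$$

Takada et al. showed that stochastic dual coordinate ascent keeps its unconstrained iteration bound, so the constraints cost that method almost nothing. The situation differs for a user who owns a linear solver, because the unconstrained problem then takes a single call. Active set, projected Newton, interior point and splitting methods all impose the constraints by calling such a solver repeatedly. We ask how many calls the best possible method needs.

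Let $q:=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, where $\kappa\ge2$. We prove two lower bounds for randomized algorithms that access $M$ only through an oracle. In both, $r$ is any fixed positive integer.

- After $T$ exact solves with arbitrary quadratic regularizers, the relative error is at least $q^{(1+1/r)T}/25$ with probability $0.9$, in a dimension polynomial in $\kappa$ and $T$ (Theorem 1).
- The same rate holds for $T$ rounds, each an arbitrary linear computation with $N$ products by $M$ carried out to accuracy $2^{-N}$. Here the dimension is polynomial in $\kappa$, $T$ and $N$ (Theorem 2).

The classical Peaceman–Rachford iteration has error at most $q^T$. The dimension-free complexity of reaching error $\epsilon$ is therefore $(\log(1/\epsilon)+O(1))/\log(1/q)$ calls. Accelerated projected gradient descent needs $O(\sqrt\kappa\log(1/\epsilon))$ gradients [8]. Thus, in the high-dimensional worst case, an exact linear solve is worth only a constant number of gradients once sign constraints are present.

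Section 2 reviews earlier work. Section 3 defines the oracles, and Section 4 states the theorems. The hard instance is built in Section 5 and analyzed in Section 6. Section 7 concludes.

## 2. Related work

For unconstrained quadratics accessed through products, the bound $\Omega(\sqrt\kappa\log(1/\epsilon))$ is classical for deterministic methods [7], [8]. Randomized methods were studied by Simchowitz [13], and recently by Dereziński et al. [3] and Shamir [12]. A single solve defeats all of these instances.

Arjevani and Shamir [2] proved a bound of the same order for deterministic methods that see Hessians. Their function is non-quadratic and is flattened around the queried points. In (1) the objective is quadratic, and the only non-linearity is known to the algorithm. Adil et al. [1] studied reductions between regression problems, with lower bounds for zero-respecting methods that use a proximal oracle.

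For methods that impose inequalities through linear solves, such as active set methods [5] and interior point methods [9], lower bounds have been proved for particular families of algorithms, e.g. [16]. The closest result is due to Giselsson and Boyd [4]. They obtained the rate $q$ for the splitting method of [6] and showed that their analysis of that method is tight. The bounds below concern all algorithms that use the oracle.

Several ingredients of the proof are borrowed. The geometrically decaying chain follows [7], [8]. Hiding vectors in a random matrix and bounding truncated likelihood ratios follows [13], [14]. Exposing a Haar matrix one vector at a time is standard in the analysis of message passing [10]. The new ingredients are a chain that only a non-linear operation can traverse, a cancellation that keeps the dimension polynomial (Lemmas 2 and 3), and a reduction from exact solves to inexact products (Appendix B).

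## 3. Problem and oracles

Write $w_\star$ for the solution of (1), and put $\rho:=\sqrt\kappa$ and $A:=I-M/\kappa$. Since $\kappa\ge2$, we have $q\ge1/6$. Errors are measured relative to $\|w_\star\|_M$, where

$$\|w_\star\|_M^2:=\langle w_\star,Mw_\star\rangle=\langle b,w_\star\rangle=2\bigl(P(0)-P(w_\star)\bigr).$$

A feasible $w$ satisfies $P(w)-P(w_\star)\ge\frac12\|w-w_\star\|^2$, so the lower bounds also apply to the objective gap. The algorithm knows $b$ and $\kappa$. It may use randomness and any measurable computation between calls.

**Solver call.** The algorithm submits a vector $v$ and a matrix $B$ with spectral norm $\|B\|\le1$. It receives, exactly,

$$w=(I-BA)^{-1}v\quad\text{and}\quad Aw. \tag{2}$$

Taking $B=0$ gives a product with $M$. Taking $B=\kappa(\kappa I+D)^{-1}$ solves a system with matrix $M+D$, for any $D\succeq0$, diagonal or not. Taking $B$ to be an orthogonal projection and $v=Bb/\kappa$ minimizes $P$ over a subspace.

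**Linear round of size $N$.** The algorithm fixes vectors $v_j$ and matrices $B_{ji}$, all of norm at most $2^N$. For $j=1,\dots,N$, the oracle forms a query $x_j$ and chooses an answer $y_j$ such that

$$x_j=v_j+\sum_{i<j}B_{ji}y_i,\qquad \|y_j-Ax_j\|\le2^{-N}. \tag{3}$$

All the answers are then returned. By the iteration $x\leftarrow v+BAx$, one round can approximate many solver calls in parallel, each with its own $B$. It can also apply polynomials in $M$.

## 4. Optimal convergence rate

Below, $|z|$ and $z_+$ denote the entrywise absolute value and positive part.

**Algorithm 1:** Peaceman–Rachford splitting for (1).

```
begin
    z := b/ρ;
    for t := 1 to T do
        z := 2 (M + ρI)^(-1) (b + ρ|z|) − |z|;
    end
    return z_+;
end
```

We recall its analysis [4]. With $C:=(\rho I-M)(\rho I+M)^{-1}$, the update is

$$z\mapsto C|z|+(I+C)b/\rho. \tag{4}$$

This is a contraction, because $\|C\|\le q$. By the optimality conditions, its fixed point is $z_\star=w_\star-\nabla P(w_\star)/\rho$, and $(z_\star)_+=w_\star$. The initial error is $\|(I-M/\rho)w_\star\|\le\|w_\star\|_M$. Hence the output is within $q^T\|w_\star\|_M$ of $w_\star$.

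**Theorem 1:** For every integer $r\ge1$ there is a constant $C_r$ with the following property. Let $\kappa\ge2$, $T\ge1$ and $d\ge(\kappa T)^{C_r}$. There is a distribution over instances of (1) such that the output $\hat w$ of any algorithm making $T$ solver calls satisfies

$$\|\hat w-w_\star\|\ge\tfrac1{25}\,q^{(1+1/r)T}\,\|w_\star\|_M$$

with probability at least $0.9$.

**Theorem 2:** For every integer $r\ge1$ there is a constant $C'_r$ with the following property. Let $\kappa\ge2$, $T,N\ge1$ and $d\ge(\kappa TN)^{C'_r}$. There are a distribution over instances of (1) and an oracle obeying (3) such that the output of any algorithm using $T$ linear rounds of size $N$ satisfies

$$\|\hat w-w_\star\|\ge\tfrac1{20}\,q^{(1+1/r)T}\,\|w_\star\|_M$$

with probability at least $0.99$.

Letting $r\to\infty$ in Theorem 1 gives the following.

**Corollary 1:** Let $\kappa\ge2$ and $\epsilon\in(0,1)$. Let $T_\star$ be the least number of solver calls that guarantees $\|\hat w-w_\star\|\le\epsilon\|w_\star\|_M$ with probability $1/2$, on every instance of every dimension. Then

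$$\frac{\log(1/\epsilon)-\log25}{\log(1/q)}\le T_\star\le\left\lceil\frac{\log(1/\epsilon)}{\log(1/q)}\right\rceil .$$

Theorem 2 is proved in Sections 5 and 6. Theorem 1 is deduced from it in Appendix B.

## 5. Construction of the hard instance

Insert an idle round after every $r$ rounds of the algorithm. There are then $T'\le(1+1/r)T$ rounds, and those whose index is divisible by $r+1$ contain no query. Let $Z$ be the least integer that is at least $\kappa$, $T$, $N$ and a large constant depending on $r$. Set

$$L:=T'+\lceil\rho\rceil\le3Z,\qquad m:=Z^{1100r},\qquad p:=Z^{-6},\qquad\eta:=e^{-Z^8}.$$

The construction needs $d\ge2m(L+1)$, which determines $C'_r$. A probability is called *negligible* if it is at most $e^{-Z}$. From here on, $C$ denotes absolute constants.

### 5.1 A chain of rectifiers

The coordinates form layers $0,\dots,L$, and any remaining coordinates are padding. Layer $\ell$ of a vector $w$ is $w_\ell=(w_\ell',w_\ell'')\in\mathbb R^m\times\mathbb R^m$. We use the orthonormal coordinates

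$$\mathrm{in}_\ell(w):=(w'_\ell-w''_\ell)/\sqrt2,\qquad \mathrm{out}_\ell(w):=(w'_\ell+w''_\ell)/\sqrt2,$$

which we call *ports*. If $\mathrm{out}_\ell(z)=0$, then

$$\mathrm{in}_\ell(|z|)=0,\qquad\mathrm{out}_\ell(|z|)=|\mathrm{in}_\ell(z)|,\qquad\mathrm{in}_\ell(z_+)=\mathrm{in}_\ell(z)/2. \tag{5}$$

For each layer $\ell\ge1$, independently, draw $s\in\{-1,0,1\}^m$ with independent entries, each equal to $1$ and to $-1$ with probability $p/2$. Put

$$\xi:=\frac{s}{\sqrt p},\qquad\xi':=\frac{|s|-p\mathbf 1}{\sqrt{p(1-p)}},\qquad c_\ell^\circ:=\frac{\xi}{\|\xi\|},\qquad a_\ell^\circ:=\frac{\xi'}{\|\xi'\|},$$

with $c^\circ_\ell$ an arbitrary unit vector if $s=0$. The pairs $(\xi_i,\xi'_i)$ are independent. Each has mean zero, identity covariance, and norm at most $R_0:=2Z^3$.

The *hidden vectors* $c_\ell$ and $a_\ell$ are the unit vectors along $c^\circ_\ell+(\eta/m)g$ and $a^\circ_\ell+(\eta/m)g'$, where $g,g'$ are independent standard Gaussian vectors. Call the layer *regular* if $\|\xi\|$ and $\|\xi'\|$ lie in $(1\pm m^{-1/3})\sqrt m$ and $\|g\|,\|g'\|\le m/2$. Irregularity has negligible probability. In a regular layer,

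$$\|c_\ell-c^\circ_\ell\|\le\eta,\qquad\|a_\ell-a^\circ_\ell\|\le\eta,\qquad\bigl\|a^\circ_\ell-|c^\circ_\ell|\bigr\|\le3\sqrt p. \tag{6}$$

For layer $0$, let $c_0^\circ=a_0=(1,0,\dots,0)$.

For $0\le\ell<L$, independently, draw $O_\ell$ uniformly among the orthogonal matrices with $O_\ell a_\ell=c_{\ell+1}$. Define a symmetric matrix $W$ by

$$\mathrm{in}_{\ell+1}(Wx)=O_\ell\,\mathrm{out}_\ell(x),\qquad\mathrm{out}_\ell(Wx)=O_\ell^\top\mathrm{in}_{\ell+1}(x).$$

On these linked ports, let $M:=\frac{\kappa+1}2I-\frac{\kappa-1}2W$. On $\mathrm{in}_0$, $\mathrm{out}_L$ and the padding, let $W:=0$ and $M:=\rho I$. Then $I\preceq M\preceq\kappa I$. Finally, let $\mathrm{in}_0(b):=\rho c_0^\circ$, with all other components of $b$ zero.

### 5.2 The solution

**Lemma 1:** If all layers are regular, then $\|\mathrm{in}_\ell(w_\star)-q^\ell c^\circ_\ell/2\|\le q^\ell/100$ for every $\ell$.

**Proof of Lemma 1:** For this instance, the map (4) is $z\mapsto qW|z|+b/\rho$. Let $z^\circ$ have $\mathrm{in}_\ell(z^\circ)=q^\ell c^\circ_\ell$ and all other components zero. By (5), the map moves layer $\ell\ge1$ of $z^\circ$ by $q^\ell\|O_{\ell-1}|c^\circ_{\ell-1}|-c^\circ_\ell\|$. By (6), this is at most $4\sqrt p\,q^\ell$. Layer $0$ does not move, and the padding stays zero.

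Use the norm $\|x\|_*^2:=\sum_\ell\theta^{2\ell}\|x_\ell\|^2$ with $\theta:=q^{-1+1/L}\ge1$. Since $W$ only exchanges ports of adjacent layers, the map contracts this norm by the factor $q\theta=q^{1/L}$. Also $1-q^{1/L}\ge(1-q)/L\ge1/(L\rho)$. Therefore $\|z_\star-z^\circ\|_*\le4\sqrt p\,L^{3/2}\rho\le1/600$. As $\theta^{-\ell}\le6q^\ell$, the claim follows from $w_\star=(z_\star)_+$ and (5).

q.e.d. of Lemma 1

### 5.3 The oracle

The oracle keeps an orthonormal *list* in each linked port, initially empty. We call these the lists of $a_\ell$ (in $\mathrm{out}_\ell$) and of $c_{\ell+1}$ (in $\mathrm{in}_{\ell+1}$). The second is always the image of the first under $O_\ell$.

Given a query $x$, the oracle visits the linked ports in a fixed order. In each, it takes the component of $x$ orthogonal to the list. If this component has norm greater than $4^{-Z}$, its normalization is appended to the list and is called a *probe*. The image of the probe under $O_\ell$ or $O_\ell^\top$ is appended to the partner list and is called a *plant*.

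The oracle then evaluates $Ax$ with $Wx$ replaced by $Wx'$, where $x'$ is the projection of $x$ onto the span of all the lists. The error is at most $\sqrt{2L}\,4^{-Z}\le2^{-N}$, and the answer depends only on $x$ and the lists.

After the last round, for each $\ell>T'$, we probe $c_\ell$ with the component of $\mathrm{in}_\ell(\hat w)$ orthogonal to its list, unless that component is zero. These probes are regarded as occurring before round $T'+1$.

The *value* of a list element is its inner product with the hidden vector of that list. A probe and its plant have the same value. The *history* consists of the random seed of the algorithm, the lists and the values.

Given the history and the hidden vectors, each $O_\ell$ is uniform among the matrices that respect the lists and send $a_\ell$ to $c_{\ell+1}$. Consequently, a plant on a hidden vector $h$ with value $t$ is uniform among the unit vectors $f$ that are orthogonal to the list and satisfy $\langle f,h\rangle=t$. Explicitly,

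$$f=\frac{t\,h^\perp}{\|h^\perp\|^2}+\sqrt{1-\frac{t^2}{\|h^\perp\|^2}}\;\omega. \tag{7}$$

Here $h^\perp$ is the part of $h$ orthogonal to the list, and $\omega$ is a uniform unit vector orthogonal to the list and to $h$.

Every list has at most $5Z^2$ elements. Call a list *light* if its values satisfy $m\sum_jt_j^2\le\sqrt m$. By (7) and concentration on the sphere, the following fails only with negligible probability:

$$\text{every plant in a light list with } mt^2\le m^{1/20}\text{ has }\|f\|_\infty\le m^{-1/3}. \tag{8}$$

## 6. Analysis of the rounds

### 6.1 Three lemmas

To compare the interaction with one that ignores a hidden vector $h$, we say that $h$ is made a *dummy* if the following two changes are made.

- The values of its probes are drawn uniformly from $[-1,1]$.
- Its plants are drawn uniformly among the unit vectors orthogonal to its list. They keep the values inherited from the partner probes.

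The dummy process stops if the list ceases to be light. Let $\beta(h):=m\sum t_j^2$, where the sum runs over the plants only.

**Lemma 2:** Fix the center $h^\circ$ of a hidden vector $h$, and restrict to the event that its Gaussian perturbation has norm at most $m/2$. Consider histories in which the list of $h$ is light. Their law has density at most $\exp(Z^{11}+\beta(h)/2)$ relative to the law with $h$ a dummy. The density vanishes unless the vector of values is within distance $\eta$ of the vector of inner products with $h^\circ$.

The factor $e^{\beta/2}$ is cancelled by the next bound, whose leading constant is the Gaussian one although $\xi$ is sparse.

**Lemma 3:** Let $\Xi:=(\xi,\xi')$. Let $\mu,e\in\mathbb R^{2m}$ be orthogonal, with $\|e\|=1$, $\|\mu\|^2\le m^{1/20}$ and $\|\mu\|_\infty\le m^{-1/4}$. Then

$$\Pr\bigl[\langle\mu,\Xi\rangle\ge\|\mu\|^2-1,\ \langle e,\Xi\rangle\ge Z^{13}/2\bigr]\le\exp\bigl(-\|\mu\|^2/2-Z^{19}\bigr).$$

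The third lemma says that no affine map can rectify $\xi$.

**Lemma 4:** For any fixed $m\times m$ matrix $R$, vector $v$ and $u\ge1$,

$$\Pr\bigl[\,|\langle\xi',R\xi+v\rangle|>CZ^9\sqrt u\,\|R\xi+v\|\,\bigr]\le8e^{-u}.$$

These three lemmas are proved in Appendix A.

### 6.2 One layer per round

Define $k_\ell:=Z^{13+11(\ell\bmod(r+1))}$. The threshold grows from one round to the next, and the idle rounds reset it.

**Lemma 5:** With probability at least $0.99$, all layers are regular and the following hold for every $\ell\ge1$.

(i) Every probe of $c_\ell$ or $a_\ell$ made before round $\ell$ has value at most $k_0/\sqrt m$ in absolute value.

(ii) Every probe of $a_\ell$ made in round $\ell$ has value at most $k_\ell/\sqrt m$ in absolute value.

**Proof of Lemma 5:** We work on the event that all layers are regular and (8) holds. There are $O(Z^3)$ positions in the lists. It suffices to show that each position is the first violation with negligible probability.

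Fix its layer $\ell$. Condition on the hidden vectors of the other layers and on the matrices $O_j$ with $j\notin\{\ell-1,\ell\}$. Follow the list of $c_\ell$ until the start of round $\ell$, and that of $a_\ell$ until the end of round $\ell$, stopping at the first violation.

In this period the plants on $c_\ell$ come from probes of $a_{\ell-1}$, and those on $a_\ell$ come from probes of $c_{\ell+1}$. None of these probes is a violation, so

$$\beta:=\beta(c_\ell)+\beta(a_\ell)\le10Z^2k_{\ell-1}^2\le m^{1/20}. \tag{9}$$

The earlier probes of layer $\ell$ also obey their thresholds, so both lists are light.

*Violation of (i).* Consider the history just before the value of the probe is recorded. Let $e\in\mathbb R^{2m}$ be the probe, placed in the first half if it probes $c_\ell$ and in the second half otherwise. With the same placement, let $\mu:=\sqrt m\sum_jt_jf_j$, summed over the plants on both vectors. Then $\mu\perp e$ and $\|\mu\|^2=\beta$. By (8), $\|\mu\|_\infty\le\sqrt{5Z^2\beta}\,m^{-1/3}\le m^{-1/4}$.

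Make both $c_\ell$ and $a_\ell$ dummies. Where the density in Lemma 2 is non-zero, regularity gives

$$\langle\mu,\Xi\rangle\ge\beta-\beta m^{-1/3}-4\eta m\ge\beta-1 .$$

A violation gives $|\langle e,\Xi\rangle|\ge k_0/2$. In the dummy process, $\mu$ and $e$ are independent of $\Xi$. By Lemmas 2 and 3, the true probability is at most

$$e^{2Z^{11}+\beta/2}\cdot2e^{-\beta/2-Z^{19}},$$

which is negligible.

*Violation of (ii).* Round $\ell$ is not idle, so $k_\ell=Z^{11}k_{\ell-1}$. Make $a_\ell$ a dummy throughout, and make $c_\ell$ a dummy before round $\ell$. At the start of the round, draw $c_\ell$ from its conditional law given $s$, the history and $\|g\|\le m/2$, and use it faithfully afterwards. Histories of zero density are discarded. By Lemma 2 and (9), the true probability is at most

$$\exp\bigl(2Z^{11}+5Z^2k_{\ell-1}^2\bigr) \tag{10}$$

times the probability in this modified process.

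In the modified process, the history before round $\ell$ is independent of $s$. So are the coefficients in (3) for that round. We generate the rest of the round from further randomness independent of $s$, as follows.

- The plants on $a_\ell$, and the vectors $\omega$ in (7) for the plants on $c_{\ell+1}$, are normalized projections of fresh Gaussian vectors.
- Let $O'$ be uniform among the orthogonal matrices that respect the lists of $a_{\ell-1}$ and $c_\ell$. Let $H$ be the reflection exchanging $O'a_{\ell-1}$ and $c_\ell$. These two vectors have the same inner products with the list of $c_\ell$, so $H$ fixes that list. Hence $HO'$ has the conditional law of $O_{\ell-1}$, and we use it as $O_{\ell-1}$.

Except with probability $e^{-\sqrt m}$, the Gaussian vectors have norm at most $m$, their projections have norm at least $1$, and $\|O'a_{\ell-1}-c_\ell\|\ge1/2$.

Call *fixed* all the objects just listed that are independent of $s$, together with those on which we conditioned. The round computes a sequence of at most $Z^4$ vectors. Each is one of the following:

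- the vector $c_\ell$ or a fixed vector;
- a fixed matrix times an earlier vector;
- a linear combination of earlier vectors.

The shape of the sequence is fixed if skipped probes are represented by zero vectors. Only the scalar coefficients depend on $s$ in an uncontrolled way. By (3), the queries have norm at most $2^{3Z^2}$. Thus all the coefficients, and the norms of all fixed objects, are at most $e^{Z^3}$.

Replace $c_\ell$ by $\xi/\|\xi\|$, treat $1/\|\xi\|$ as one more coefficient, and round all coefficients to multiples of $\eta$. This changes every vector by at most $\eta\,(2Z^4e^{Z^3})^{2Z^4+1}\le1/m$. There are at most $Z^8$ coefficients, each with at most $3e^{Z^3}/\eta$ rounded values. Hence every probe of the round is within $1/m$ of $R\xi+v$, for some pair $(R,v)$ in a fixed family of size at most $e^{Z^{17}}$.

Apply Lemma 4 to this family with $u:=Z^3k_{\ell-1}^2$. Except with probability $8e^{Z^{17}-u}$, every probe $e$ satisfies $|\langle e,\xi'\rangle|\le CZ^{10.5}k_{\ell-1}$. By regularity, this gives $\sqrt m\,|\langle e,a_\ell\rangle|\le k_\ell$. The two failure probabilities remain negligible after multiplication by (10).

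q.e.d. of Lemma 5

### 6.3 Proof of Theorem 2

Work on the event of Lemma 5, and let $T'<\ell\le L$. The list of $c_\ell$ is light, and its span contains $\mathrm{in}_\ell(\hat w)$. So $c^\circ_\ell$ is at distance at least $0.98$ from this span. Lemma 1 then gives $\|\mathrm{in}_\ell(\hat w-w_\star)\|\ge0.48\,q^\ell$.

Since $q^{2\rho}\le e^{-4}$ and $1-q^2\le4/\rho$,

$$\|\hat w-w_\star\|^2\ge0.48^2\,q^{2T'+2}\,\frac{1-q^{2\lceil\rho\rceil}}{1-q^2}\ge0.056\,\rho\,q^{2T'+2}.$$

Lemma 1 with $\ell=0$ gives $\|w_\star\|_M^2=\langle b,w_\star\rangle\in[0.49\rho,0.51\rho]$. The relative error is therefore at least $0.33\,q^{T'+1}\ge q^{T'}/20$.

q.e.d. of Theorem 2

## 7. Conclusions

For sign constrained least squares in unrestricted dimension, no randomized use of a linear solver improves on the rate of Peaceman–Rachford splitting. That method uses the same matrix $M+\rho I$ in every call. Adapting the regularizer or the active set therefore cannot improve the worst-case rate.

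The results count oracle calls, so they do not bound the arithmetic cost of algorithms that read the entries of $M$. They concern the square loss. The exponents $C_r$ and $C_r'$ are large, and in moderate dimension the $O(\sqrt d)$ dependence of interior point methods [9] can be better. The optimal joint dependence on $\kappa$ and $d$ for randomized algorithms is not determined here.

## Appendix A: Proofs of Lemmas 2–4

**Proof of Lemma 2:** The rest of the process interacts with $h$ only by reading the values of probes and by requesting plants with given values. Let the list have $\nu$ elements, with values $t=(t_1,\dots,t_\nu)$.

Suppose first that $h$ is uniform on the sphere. By rotation invariance and induction, three facts hold. Given the history, $h$ is uniform on the slice of the sphere with the recorded values. Each plant has the dummy law. A probe in position $j$ has a value with density

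$$\varphi_j(t_j)=\frac{\gamma_j}{R_j}\Bigl(1-\frac{t_j^2}{R_j^2}\Bigr)^{(m-j-2)/2},\qquad R_j^2:=1-\sum_{i<j}t_i^2,$$

where the normalizing constant satisfies $\gamma_j\ge1$.

Passing to the actual law of $h$ multiplies the law of the history by the average of the density of $h$ over the slice. This average equals $\pi(t)/\prod_j\varphi_j(t_j)$, where $\pi$ is the density of the inner products of $h$ with the given list, regarded as fixed. The density relative to the dummy process is thus

$$2^{\#\text{probes}}\,\pi(t)\Big/\prod_{\text{plants}}\varphi_j(t_j).$$

For a light list, $R_j^2-t_j^2\ge1-m^{-1/2}$. The inequality $-\log(1-x)\le x/(1-x)$ then bounds the reciprocal of the product by $e^{\beta(h)/2+1}$.

To bound $\pi$, condition on the component of $h^\circ+(\eta/m)g$ orthogonal to the list. Its norm $R$ is at most $2$. The component in the span of the list is Gaussian, with density at most $(m/\eta)^\nu(2\pi)^{-\nu/2}$, and it equals $Rt/\sqrt{1-\|t\|^2}$. The Jacobian of this expression in $t$ is at most $4^\nu$. So $\pi(t)\le(2m/\eta)^\nu$.

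Finally, $e\,(4m/\eta)^{5Z^2}\le e^{Z^{11}}$. The last claim of the lemma follows from $\|h-h^\circ\|\le\eta$.

q.e.d. of Lemma 2

**Proof of Lemma 3:** Let $\Lambda$ be the log-moment generating function of $(\xi_i,\xi'_i)$. We have $\nabla\Lambda(0)=0$ and $\nabla^2\Lambda(0)=I$. Its higher derivatives are central moments under a tilted law. Hence $\nabla^2\Lambda\preceq R_0^2I$ everywhere, and the third derivative has norm at most $8R_0^3$.

For $x,y\in\mathbb R^2$, expanding first around $x$ and then around $0$ gives

$$\Lambda(x+y)\le\tfrac12\|x\|^2+\langle x,y\rangle+\tfrac12R_0^2\|y\|^2+4R_0^3\|x\|^2(\|x\|+\|y\|).$$

Sum this over the coordinate pairs of $\mu$ and $\tau e$, with $\tau:=Z^7/8$. The cross terms cancel because $\mu\perp e$. The last terms total at most $6R_0^3m^{-1/4}\|\mu\|(\|\mu\|+\tau)\le1$. Therefore

$$\log\mathbb E\,e^{\langle\mu+\tau e,\Xi\rangle}\le\tfrac12\|\mu\|^2+Z^{20}/32+1.$$

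On the event in question, $\langle\mu+\tau e,\Xi\rangle\ge\|\mu\|^2-1+Z^{20}/16$. Markov's inequality completes the proof.

q.e.d. of Lemma 3

**Proof of Lemma 4:** We use Theorem 2.1 and Corollary 2.4 of [11]. Let $X$ have independent entries with mean zero, variance one and absolute value at most $R_0$. For a fixed matrix $S$, a fixed vector $y$ and $t\ge0$, these results give

$$\Pr\bigl[\|SX\|>\|S\|_F+t\bigr]\le2e^{-t^2/(CR_0^4\|S\|^2)}, \tag{A·1}$$

$$\Pr\bigl[\|SX+y\|\le\tfrac12\|S\|_F\bigr]\le2e^{-\|S\|_F^2/(CR_0^4\|S\|^2)}. \tag{A·2}$$

Let $j:=\lceil CR_0^4u\rceil$. If $j\ge m$, the claim follows from $\|\xi'\|\le R_0\sqrt j$. Otherwise, let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $R$. Let $\Pi$ project onto the span of $v$ and the first $j$ left singular vectors, and put $R':=(I-\Pi)R$. Then

$$|\langle\xi',R\xi+v\rangle|\le\|\Pi\xi'\|\,\|R\xi+v\|+|\langle\xi',R'\xi\rangle|.$$

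By (A·1), $\|\Pi\xi'\|\le CR_0^2\sqrt u$ except with probability $2e^{-u}$. If $\sigma_j=0$, then $R'=0$ and we are done.

Otherwise, let $S$ be obtained from $R$ by replacing each $\sigma_i$ with $\min(\sigma_i,\sigma_j)$. Then $S=KR$ for some $K$ with $\|K\|\le1$. Moreover, $\|S\|_F\ge\sqrt j\,\|S\|$, $\|R'\|\le\|S\|$ and $\|R'\|_F\le\|S\|_F$. Each of the following fails with probability at most $2e^{-u}$.

- $\|R\xi+v\|\ge\|S\xi+Kv\|\ge\frac12\|S\|_F$, by (A·2).
- $\|R'^\top\xi'\|\le C\|S\|_F$, by (A·1).
- $|\langle R'^\top\xi',\xi\rangle|\le R_0\sqrt{2u}\,\|R'^\top\xi'\|$, by Hoeffding's inequality for the signs of $s$, given $|s|$.

Together they give $|\langle\xi',R'\xi\rangle|\le CR_0\sqrt u\,\|R\xi+v\|$.

q.e.d. of Lemma 4

## Appendix B: Proof of Theorem 1

An exact answer might carry information in arbitrarily remote digits. We mask these digits with a tiny random perturbation of the instance, and then simulate each solver call by one linear round.

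Let $(M_0,b)$ be the instance of Theorem 2, with $N$ chosen below. Put $\delta:=(6^Td)^{-C_0}$ for a large absolute constant $C_0$. Let $G$ be a GOE matrix, that is, a symmetric matrix with density proportional to $e^{-\|G\|_F^2/2}$. Define

$$M':=(1-\sqrt\delta)M_0+\sqrt\delta\,\tfrac{\kappa+1}2I,\qquad M:=M'-\kappa\delta G.$$

Then $A=A'+\delta G$, where $A':=I-M'/\kappa$. Except with probability $e^{-d}$, we have $\|G\|_F\le2d$. In that case $I\preceq M\preceq\kappa I$ and $\|M-M_0\|\le\kappa\sqrt\delta$. The hard distribution is that of $M$ conditioned on this event. We analyze the unconditioned law, at a cost of $e^{-d}$ in probability.

**Normal form of a call.** Let $Q$ be the span of the solutions returned so far, and let $\Pi$ project onto $Q^\perp$. The algorithm knows $A$ on $Q$. From the past answers, choose a symmetric $\hat A$ that agrees with $A$ on $Q$ and has norm at most $1-1/(2\kappa)$.

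Write $v=(I-B\hat A)(v_Q+v')$ with $v_Q\in Q$ and $v'\in Q^\perp$. The first part contributes the known vector $v_Q$ to the solution of (2). A call with $v'=0$ therefore reveals nothing, and otherwise we may assume that $v_Q=0$ and $\|v'\|=1$.

Put $y:=(A-\hat A)w\in Q^\perp$. Then $w=v'+(I-B\hat A)^{-1}By$, so $y$ determines the answer. It is the solution of

$$y=(F+\delta\,\Pi G\Pi)(v'+Sy), \tag{A·3}$$

where $F:=\Pi(A'-\hat A)\Pi$ and $S:=\Pi(I-B\hat A)^{-1}B\Pi$.

The matrix $\hat A+F$ is determined by $M_0$ and the past answers. Call the past *good* if $\|\hat A+F-A'\|_F\le2d\delta$. This holds whenever $\|G\|_F\le2d$. For a good past, $\|\hat A+F\|\le1-1/(2\kappa)$, and on $Q^\perp$

$$(I-FS)^{-1}=I+F\bigl(I-B(\hat A+F)\bigr)^{-1}B .$$

Thus $S$, $I-FS$ and $(I-FS)^{-1}$ all have norm at most $5\kappa$.

**Lemma 6:** Fix a good past, and suppose that $\Pi G\Pi$ is GOE on $Q^\perp$. Up to total variation distance $\epsilon_1:=d^{O(1)}\delta+2e^{-d}$, the following hold. The vector $y$ is Gaussian on $Q^\perp$ with covariance at least $\delta^2d^{-O(1)}I$. Given $y$, the compression of $G$ to the orthogonal complement of $Q$ and $w$ is GOE.

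**Proof of Lemma 6:** Put $y_0:=(I-FS)^{-1}Fv'$ and $u_0:=v'+Sy_0$. Since $v'=(I-SF)u_0$, both $\|u_0\|$ and its reciprocal are $d^{O(1)}$. For a symmetric matrix $\Gamma$ on $Q^\perp$, define

$$y(\Gamma):=y_0+\delta(I-FS)^{-1}\Gamma u_0,\qquad u:=v'+Sy(\Gamma).$$

Let $U$ be the plane rotation that takes the direction of $u_0$ to that of $u$. Let $\Psi(\Gamma)$ be the symmetric matrix determined by two conditions: $\Psi(\Gamma)u=\Gamma u_0$, and its compression to $u^\perp$ equals that of $U\Gamma U^\top$. Then $y(\Gamma)$ solves (A·3) with $\Psi(\Gamma)$ in place of $\Pi G\Pi$, and $u=\Pi w$.

If $\Gamma$ is GOE, then $\Gamma u_0$ is Gaussian and is independent of the compression of $\Gamma$ to $u_0^\perp$. So both conclusions hold exactly for the matrix $\Psi(\Gamma)$.

It remains to compare $\Psi(\Gamma)$ with $\Gamma$. The matrix $\Psi(\Gamma)$ is linear in $\Gamma$ for fixed $u$, is smooth in $u$, and equals $\Gamma$ when $u=u_0$. Also $u-u_0$ is linear in $\Gamma$, with operator norm $d^{O(1)}\delta$. Hence $\Psi-\mathrm{id}$ and its derivative have norm $d^{O(1)}\delta$ on the ball $\|\Gamma\|_F\le2d$.

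On this ball $\Psi$ is therefore injective. Its Jacobian, and the ratio of the GOE densities at $\Psi(\Gamma)$ and $\Gamma$, are both $1\pm d^{O(1)}\delta$. So the law of $\Psi(\Gamma)$ is within $\epsilon_1$ of GOE.

q.e.d. of Lemma 6

By Lemma 6 and induction, redrawing $\Pi G\Pi$ before every call changes the joint law of $M_0$ and the answers by $O(T\epsilon_1)$.

**Simulation.** For each call, draw a fresh GOE matrix $\tilde G$, and let $\tilde A:=\hat A+F+\delta\,\Pi\tilde G\Pi$. For a good past, $\|\tilde A\|\le1-1/(2\kappa)$ except with probability $e^{-d}$. The product $\tilde Ax$ is a known linear function of $x$ and $(I-M_0/\kappa)\Pi x$.

The iteration $x\leftarrow v+B\tilde Ax$ contracts by the factor $1-1/(2\kappa)$, and $\|v\|\le2$. When $N/2$ of its steps are unrolled, the coefficients have norm at most $2^N$. So for some $N=O(\kappa\log(1/\delta))$, one linear round for $M_0$ yields $\tilde y\in Q^\perp$ within $\delta^3$ of the solution $y$ of (A·3) for $\tilde G$.

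Answer the call using $\tilde y+\delta^2g$, where $g$ is standard Gaussian on $Q^\perp$. The law of this vector is within $\delta$ of that of $y+\delta^2g$. By the covariance bound in Lemma 6, the latter is within $d^{O(1)}\delta+2\epsilon_1$ of the law of $y$.

For large $C_0$, the joint laws of $(M_0,\hat w)$ in the true and simulated runs thus differ by at most $0.01$. Since $N=O(\kappa(T+\log d))$, the dimension requirement of Theorem 2 holds when $C_r$ is large. Let $w_\star^0$ be the solution for $M_0$. With probability at least $0.97$,

$$\|\hat w-w^0_\star\|\ge\tfrac1{20}\,q^{(1+1/r)T}\|w^0_\star\|_{M_0}.$$

Finally, the optimality conditions and $M\succeq I$ give

$$\|w_\star-w^0_\star\|\le\|(M-M_0)w^0_\star\|\le\kappa\sqrt\delta\,\|w_\star^0\|_{M_0}.$$

For large $C_0$, the factor $\kappa\sqrt\delta$ is at most $q^{2T}/(1000\kappa)$. Since $\|b\|=\rho$ and $\langle b,w_\star^0\rangle\ge0.49\rho$, the quantity $\|w_\star\|_M^2=\langle b,w_\star\rangle$ is within one percent of $\|w^0_\star\|^2_{M_0}$. The bound with the constant $1/25$ follows.

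q.e.d. of Theorem 1
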